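# Smoothed Fisher Information and the Second-Order Minimax Risk of Locally Asymptotically Normal Location Families

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a location family on $\mathbb R^d$ whose density $f$ is fixed and known. Assume only that it is locally asymptotically normal, at any rate, and that its minimax quadratic risk is finite for some sample size. We show that the minimax covariance matrix is given, to second order, by the solution of $\Sigma=(nI_\Sigma)^{-1}$, where $I_\Sigma$ is the Fisher information of $f$ convolved with $N(0,\Sigma)$. An explicit correction of relative order $1/n$ is needed when $\sqrt f$ has two square-integrable derivatives. For densities with finite Fisher information, this is exactly the case in which the Cramér–Rao bound is reached to within a bounded number of observations. A maximum smoothed likelihood estimator with a sufficiently wide kernel attains the second-order risk. Explicit constants are found for densities with a cusp, including one with infinite information.

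*Key words and phrases:* Deficiency, Fisher information, local asymptotic normality, maximum smoothed likelihood estimation, Pitman estimator, second-order efficiency.

## 1. Introduction

The idea of smoothing a likelihood before maximizing it goes back to Daniels (1960), who wanted efficient estimators for densities too rough for the classical theory. Ionides (2005) introduced a broad class of maximum smoothed likelihood estimators (MSLEs). He proved them asymptotically efficient assuming only local asymptotic normality (LAN) and a suitable preliminary estimator. In simulations for the density proportional to $\exp(-|x|^{0.6})$ he found a 15% gain over maximum likelihood, and Barnett (1966) had seen a similar gain for the Cauchy density. First-order theory gives all efficient estimators the same variance, so it cannot say how far such gains can go. The underlying question is how much of the Fisher information can be used with $n$ observations when the likelihood has fine structure.

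We answer this question to second order for location families, assuming LAN and finiteness of the risk. Let $I_\Sigma$ be the Fisher information matrix of the error density $f$ convolved with $N(0,\Sigma)$. The minimax covariance is governed by the equation
$$\Sigma_n=(nI_{\Sigma_n})^{-1}.\tag{1}$$
Thus the usable information is that of the density blurred by the sampling error of the estimator itself. The one equation covers cusps, zeros of the density, irregular behavior at infinitely many scales, and LAN families with infinite information. When $\sqrt f$ has two square-integrable derivatives, it needs an explicit correction of relative order $1/n$.

The minimax estimator is that of Pitman (1939). Its first-order behavior is treated by Port and Stone (1974) and Ibragimov and Has'minskii (1981), and Kagan, Yu, Barron and Madiman (2013) show that $n$ times its variance is nonincreasing. The second-order theory of Fisher (1925), Rao (1962) and Efron (1975) rests on Taylor expansion of the log likelihood. Outside that setting, second-order results have been obtained for particular kinds of singularity, such as that of the double exponential density (Akahira and Takeuchi (1995)). We know of no earlier formula that holds for all LAN location families with finite risk, or even for all those with finite information.

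Smoothed Fisher information was brought to finite-sample location estimation by Gupta, Lee, Price and Valiant (2022) and Gupta, Lee and Price (2023). Their deviation bounds are uniform in the density, which our results are not. Those bounds are accurate up to a factor $1+o(1)$ and treat the smoothing radius as a tuning parameter, so they do not identify a second-order term. An equation of the form $\sigma^2I_{\sigma^2}=p/n$ was derived by Bean, Bickel, El Karoui and Yu (2013) for optimal M-estimation in regression with $p$ proportional to $n$. Our result shows that the corresponding equation is also accurate in fixed dimension.

Section 2 states the main theorem. Section 3 computes the value of a single observation, and Section 4 proves the theorem by replacing observations with normal ones, one at a time. Section 5 treats densities with finite information. Section 6 gives an MSLE that attains the second-order risk. Section 7 returns to the cusp densities, and Section 8 is a discussion.

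## 2. The Minimax Risk to Second Order

We observe $X_i=\theta+\varepsilon_i\in\mathbb R^d$, $i=1,\ldots,n$, with independent errors of density $f$. The Pitman estimator $\theta_n^*$ is the posterior mean under the flat prior. Write $V_n$ for its covariance matrix. For each vector $b$, the minimax mean squared error for $b^T\theta$ is $b^TV_nb$ (Kiefer (1957)).

We use $\|\cdot\|$ for the norm of $L^2(\mathbb R^d)$, $|\cdot|$ for finite-dimensional norms, and $\mathrm{Id}$ for the identity matrix. Put $D_hg=g(\cdot-h)-g$ and $H(h)=\|D_h\sqrt f\|$. The function $H$ is continuous and is bounded away from zero outside any neighborhood of the origin. We require two conditions.

**(C1).** $H(2h)/H(h)\to2$ as $h\to0$.

**(C2).** For some sample size, some estimator has bounded mean squared error.

Without (C2) the minimax risk is always infinite. The coordinatewise median shows that a finite moment of any positive order is enough for (C2). By the parallelogram law, $\|D_h^2\sqrt f\|^2=4H(h)^2-H(2h)^2$, so (C1) says that
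$$\|D_h^2\sqrt f\|=o(H(h)).\tag{2}$$
If $f$ has finite Fisher information $I$, then $H(h)^2\sim h^TIh/4$ and (C1) holds.

More generally, LAN at any rate implies (C1). Suppose there are invertible matrices $B_n$ such that, for bounded $t_n$, the log likelihood ratio of $B_nt_n$ to $0$ is $t_n^T\Delta_n-|t_n|^2/2+o_p(1)$, with $\Delta_n\xrightarrow{d}N(0,\mathrm{Id})$. The root of the likelihood ratio is uniformly integrable, so taking its expectation gives $nH(B_nt)^2\to|t|^2/4$ uniformly on compact sets. In particular $B_n\to0$. For small $h$, let $n$ be the last index with $|B_n^{-1}h|\le1$, and choose $c<1$ with $|B_{n+1}^{-1}ch|=1$. As $h\to0$ we have $n\to\infty$ and $nH(ch)^2\to1/4$. This forces $|B_n^{-1}h|\to1$, and (C1) follows.

**Definition 1.** For a positive definite solution $\Sigma_n$ of (1), the *curvature at the scale of the error* is
$$\omega_n=n^{1/2}\sup\{\|D_h^2\sqrt f\|:h^T\Sigma_n^{-1}h\le1\}.$$

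For smooth densities, $\omega_n^2$ is of order $1/n$. When $I$ is finite, Section 5 shows that $\omega_n^2$ is at most a constant times the information lost by smoothing.

Let $W^2$ be the space of functions with two weak derivatives in $L^2$. We regard a third-order tensor as a $d\times d^2$ matrix.

**Theorem 1.** *Suppose* (C1) *and* (C2) *hold. For large $n$, equation* (1) *has a bounded sequence of positive definite solutions. For any such sequence, $\omega_n\to0$ and the following hold.*

(a) *If $\sqrt f\notin W^2$, then $n\omega_n^2\to\infty$ and*
$$\Sigma_n^{-1/2}V_n\Sigma_n^{-1/2}=\mathrm{Id}+o(\omega_n^2).$$

(b) *If $\sqrt f\in W^2$, then the standardized score $-I^{-1/2}(\nabla f/f)(\varepsilon_1)$ has a finite third moment tensor $S$, and*
$$\Sigma_n^{-1/2}V_n\Sigma_n^{-1/2}=\mathrm{Id}-\frac1n\Big(\mathrm{Id}+\frac18SS^T\Big)+o\Big(\frac1n\Big).$$

The idea is as follows. Given all observations but one, the posterior is nearly normal, with covariance close to $\Sigma_n$. Under a normal prior, the value of one more observation is determined exactly by $I_{\Sigma_n}$ (Brown (1971)). We may therefore exchange that observation for a normal one with the same smoothed information. After $n$ exchanges the risk is explicit. The leading effects of the posterior's fluctuations cancel in each exchange, so no rate is needed for its normal approximation. This is Lindeberg's replacement method, which Korada and Montanari (2011) apply to other problems of inference.

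## 3. The Value of One Observation

In this section $p$ is an arbitrary density, and constants depend only on $d$. Let $\phi$ be the standard normal law and $\langle t\rangle=1+|t|$. Put $r=\sqrt p$ and $r_t=r(\cdot-t)$, and define
$$\rho=\int r_t\,\phi(dt),\qquad u=\int t\,r_t\,\phi(dt)=-\nabla\rho,\qquad e_t=r_t-\rho-t^Tu,$$
$$\kappa=\sup_{|t|\le1}\|D_t^2r\|,\qquad U=\int uu^Tdx,\qquad K=\int\frac{u\otimes u\otimes u}{\rho}\,dx.$$
Let $J$ be the Fisher information of $p*\phi$.

**Lemma 1.** *We have*
$$\|e_t\|\le C\kappa\langle t\rangle^2,\qquad\Big|\int u\,e_t\,dx\Big|\le C\kappa^2\langle t\rangle^3,\qquad\big\||u|^2/\rho\big\|\le C\kappa.$$

**Proof.** Let $\hat r$ be the unitary Fourier transform of $r$. Since $\|D_t^2r\|^2=16\int\sin^4(t^T\xi/2)|\hat r|^2d\xi$, averaging over $|t|\le1$ shows that
$$\kappa^2\asymp\int\min(1,|\xi|^4)|\hat r|^2d\xi.\tag{3}$$
The Fourier multipliers taking $r$ to $u$ and to $e_t$ are
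$$-i\xi e^{-|\xi|^2/2}\qquad\text{and}\qquad e^{-it^T\xi}-(1-it^T\xi)e^{-|\xi|^2/2}.$$
The second has modulus at most $C\langle t\rangle^2\min(1,|\xi|^2)$, which gives the first bound. Only its imaginary part contributes to $\int ue_t\,dx$. That part is at most $C\langle t\rangle^3|\xi|^3$ in modulus, which gives the second bound.

The third bound is an inequality of the type studied by Lions and Villani (1995). By Cauchy–Schwarz, $|u|^2/\rho\le\int|t|^2r_t\,\phi(dt)\in L^2$. Hence the field $|\nabla\rho|^2\nabla\rho/\rho$ and its divergence are integrable, and the divergence integrates to zero. This yields $\||u|^2/\rho\|^2\le C\||u|^2/\rho\|\,\|\nabla^2\rho\|$. Finally, $\|\nabla^2\rho\|\le C\kappa$ by (3). ∎

Let $\Pi$ be a prior with a density and mean zero. Write $v=v(\Pi)$ for its covariance and $\mu=\mu(\Pi)$ for its third central moment tensor. Suppose that
$$\eta=\eta(\Pi)=\int\langle t\rangle^{10}\,|\Pi-\phi|(dt)<\infty.$$
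An observation with density $p(x-t)$ has marginal density $M(x)=\int r_t(x)^2\,\Pi(dt)$ and gives the posterior $\Pi_x(dt)=r_t(x)^2\Pi(dt)/M(x)$. For a functional $F$, put
$$\bar F(\Pi)=\int F(\Pi_x)M(x)\,dx.$$
Integrands of this kind are taken to be zero where $M=0$.

**Lemma 2.** (a) *For $F=v\otimes\mu$,*
$$\bar F(\Pi)=F(\Pi)+\mathcal Q_\Pi(U)+\mathcal C_\Pi(K)+O\big(\kappa^2(1+\eta)^C\big).$$
*The linear maps $\mathcal Q_\Pi$ and $\mathcal C_\Pi$ do not depend on $p$. Their coefficients are polynomials in the moments of $\Pi$ of order at most five, and $\mathcal C_\phi(K)=4\,\mathrm{Id}\otimes K$.*

(b) *We have $J=4U+O(\kappa^2)$. For every unit vector $b$,*
$$b^T\{v-\bar v(\Pi)\}b=b^TvJvb+4b^TvK\mu^Tb+O\big(\kappa^2\eta^{1/2}(1+\eta)^C\big).$$

**Proof.** Let $\nu=\phi+|\Pi-\phi|/\eta$, with $\nu=\phi$ if $\eta=0$. Then $\Pi\le(1+\eta)\nu$, $|\Pi-\phi|\le\eta\nu$ and $\int\langle t\rangle^{10}d\nu\le C$. Define functions of $x$ by
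$$a=u/\rho,\qquad s=|a|^2+\rho^{-1}\Big(\int\langle t\rangle^5e_t^2\,\nu(dt)\Big)^{1/2}.$$
Lemma 1 gives
$$\int\rho^2s^2dx\le C\kappa^2.\tag{4}$$
We first work at a fixed $x$. The integrands are homogeneous of degree two in $r$, so we divide $r_t$ and $e_t$ by $\rho(x)$, and restore the factor $\rho^2$ when integrating over $x$. Thus $r_t=1+a^Tt+e_t$, where $|a|\le s^{1/2}$ and $\int\langle t\rangle^5|e_t|^jd\nu\le Cs^j$ for $j=1,2$. Within this proof, $O(\cdot)$ may hide a factor $C(1+\eta)^C$. Call $s$ *small* if $s\le c(1+\eta)^{-C}$, with the constants chosen so that $s\le1$ and $|M-1|\le1/2$ for both priors $\Pi$ and $\phi$.

(a) Let $m$ list the differences between the raw moments of $\Pi_x$ and $\Pi$ of orders at most three. Then $F(\Pi_x)-F(\Pi)$ is a polynomial in $m$. Let $F_1(m)$ be its linear part. Before normalization $\int M\,dx=1$ and $\int Mm\,dx=0$, so it is enough to expand
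$$M\{F(\Pi_x)-F(\Pi)-F_1(m)\}.\tag{5}$$
Suppose $s$ is small. Since $\Pi$ is centered, $M=1+O(s)$. The entry of $m$ for the monomial $t^\beta$ is therefore
$$M^{-1}\mathrm{Cov}_\Pi(t^\beta,r_t^2)=\mathrm{Cov}_\Pi\big(t^\beta,\,2a^Tt+(a^Tt)^2+2e_t\big)+O(s^{3/2}).$$
Up to $O(s^2)$, (5) is then the sum of a quadratic form in $a$, a cubic form in $a$, and a bilinear form in $a$ and the numbers $\mathrm{Cov}_\Pi(t^\beta,e_t)$.

The same expansion holds when $s$ is not small. In that case $M|F(\Pi_x)|\le C\int|t|^5r_t^2\,d\Pi$, so every term is $O(1+s^2)=O(s^2)$.

Now multiply by $\rho^2$ and integrate. The first two forms give $\mathcal Q_\Pi(U)$ and $\mathcal C_\Pi(K)$. The bilinear form contributes $O(\kappa^2)$ by the second bound of Lemma 1, and so does the remainder by (4).

To find $\mathcal C_\phi$, set $\Pi=\phi$ and $e_t=0$. Then $F(\Pi)=0$, and $MF_1(m)$ has degree at most two in $a$. The law proportional to $(1+a^Tt)^2\phi(dt)$ has covariance $\mathrm{Id}+O(|a|^2)$ and third central moment $4a\otimes a\otimes a+O(|a|^4)$. This gives the stated value.

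(b) Put $\tau=b^Tt$ and $w=a^Tt+e_t$. For $j=1,2$, let
$$N_j=\int\tau w^j\,d\Pi,\qquad N_j^0=\int\tau(a^Tt)^j\,d\Pi.$$
Then $N=\int\tau r_t^2\,d\Pi=2N_1+N_2$. The quantity to be evaluated is the variance of the posterior mean of $\tau$, namely $\int\rho^2N^2/M\,dx$. Set
$$R(\Pi)=N^2/M-4N_1^2-4N_1^0N_2^0.$$
We claim that
$$R(\Pi)=O(s^2),\qquad R(\phi)=O(s^2),\qquad R(\Pi)-R(\phi)=O(\eta^{1/2}s^2).\tag{6}$$
The last assertion needs a separate proof only for $0<\eta\le1$.

For small $s$, use the identity
$$R=4(N_1N_2-N_1^0N_2^0)+N_2^2-N^2(M-1)/M.$$
The five quantities
$$N_1^0,\qquad N_1-N_1^0,\qquad N_2^0,\qquad N_2-N_2^0,\qquad M-1=\int(2e_t+w^2)\,d\Pi$$
have respective orders $s^{1/2}$, $s$, $s$, $s^{3/2}$ and $s$. Each changes by at most $C\eta$ times its order when $\Pi$ is replaced by $\phi$. This proves (6) for small $s$.

If $s$ is not small, then $N_1^2$ and $N_1^0N_2^0$ are $O(s^2)$ and change by $O(\eta s^2)$. Also
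$$N^2/M=\sup_{y\in\mathbb R}\int(2y\tau-y^2)r_t^2\,d\Pi\le\int\tau^2r_t^2\,d\Pi=O(s^2).$$
Take $L\ge1$. If the maximizer $y=N/M$ has $|y|>L$, Jensen's inequality gives $N^2/M\le L^{-2}\int\tau^4r_t^2\,d\Pi$. Restricting the supremum to $|y|\le L$ therefore costs $O(L^{-2}s^2)$. The restricted supremum changes by $O(L^2\eta s^2)$ when $\Pi$ is replaced by $\phi$. Taking $L=\eta^{-1/4}$ completes the proof of (6).

Return to the unnormalized $e_t$. Since $\int te_t\,\phi(dt)=0$, Lemma 1 gives
$$\int\rho^2N_1^2\,dx=\Big\|u^Tvb+\int\tau e_t\,d(\Pi-\phi)\Big\|^2=b^TvUvb+O(\eta\kappa^2).$$
Moreover $\int\rho^2N_1^0N_2^0\,dx=b^TvK\mu^Tb$. Under the prior $\phi$, the posterior mean is $-\nabla\log(p*\phi)$, whose covariance is $J$. Hence
$$b^T(J-4U)b=\int\rho^2R(\phi)\,dx=O(\kappa^2).$$
Combining these facts with (4), (6) and $|v-\mathrm{Id}|\le\eta$ proves (b). ∎

Under the prior $\Pi=N(0,v)$, the posterior mean is $-v\nabla\log(p*\Pi)$. So Lemma 2(b) also shows that the Fisher information $J_v$ of $p*N(0,v)$ satisfies
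$$J_v=J+O\big(\kappa^2|v-\mathrm{Id}|^{1/2}\big)\qquad\text{as }v\to\mathrm{Id}.\tag{7}$$

## 4. Replacing the Observations

Put $A_n=\Sigma_n^{1/2}$, and let $p_n$ be the density of $A_n^{-1}\varepsilon_1$. We apply Section 3 to $p_n$, writing $\kappa_n$, $U_n$ and $K_n$. Equation (1) says that $J=\mathrm{Id}/n$, and Definition 1 says that $\omega_n=n^{1/2}\kappa_n$.

**Lemma 3.** *Under* (C1), *equation* (1) *has a bounded sequence of positive definite solutions for large $n$. For any such sequence,*
$$A_n=O(n^{-1/2}),\quad\omega_n\to0,\quad\liminf n\kappa_n>0,\quad4nU_n=\mathrm{Id}+O(\omega_n^2),\quad nK_n=O(\omega_n).$$
*Also $nH(A_nt)^2\to|t|^2/4$ uniformly on compact sets.*

**Proof.** The map $\Sigma\mapsto(nI_\Sigma)^{-1}$ is increasing on positive definite matrices, since convolution reduces information. It is continuous by (7). For large $n$ it maps $\mathrm{Id}$ below itself. Apply $J=4U+O(\kappa^2)$ to the density of $c^{-1/2}\varepsilon_1$. Continuity of translation in $L^2$ shows that $cI_{c\,\mathrm{Id}}\to0$ as $c\to0$. Thus, for fixed $n$ and small $c$, the map takes $c\,\mathrm{Id}$ above itself. Its iterates from $\mathrm{Id}$ therefore decrease to a positive definite solution. Any solution with $\Sigma_n\le C\,\mathrm{Id}$ satisfies $\Sigma_n\le(nI_{C\,\mathrm{Id}})^{-1}$, so $A_n=O(n^{-1/2})$.

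We have $r_t-r_0=t^Tu+e_t-e_0$ and $4U_n=\mathrm{Id}/n+O(\kappa_n^2)$. Consequently
$$H(A_nt)=\tfrac12n^{-1/2}|t|+O(\kappa_n\langle t\rangle^2).$$
Let $\delta_n=\sup_{|t|\le1}H(A_nt)$. By (2), $\kappa_n=o(\delta_n)$. Hence $\delta_n\sim\frac12n^{-1/2}$ and $\omega_n\to0$, and the limit for $H$ follows. The identity $\|D_tr\|^2=-\int r_tD_t^2r\,dx$ gives $\kappa_n\ge\delta_n^2$. Finally, $|K_n|\le C\kappa_n\|u\|$ by Lemma 1. ∎

**Lemma 4.** *Suppose* (C1) *holds. If $\sqrt f\notin W^2$, then $n\omega_n^2\to\infty$ and $nK_n=o(\omega_n)$. If $\sqrt f\in W^2$, then $\omega_n^2=O(1/n)$, $S$ is finite, and $8n^{3/2}K_n\to S$.*

**Proof.** We use Marchaud's telescoping argument. Since $D_{2t}=2D_t+D_t^2$, for $|t|=1$ and $L=2^k$ we have
$$\|L^{-1}D_{Lt}r-D_tr\|\le\sum_{j=0}^{k-1}2^{-j-1}\|D^2_{2^jt}r\|,\qquad\|D^2_{2^jt}r\|\le4^j\kappa_n.\tag{8}$$

Suppose $\kappa_n\le B/n$ along a subsequence. Choose $L$ between $n^{1/2}/(4B)$ and $n^{1/2}/(2B)$. The sum in (8) is at most $n^{-1/2}/4$, so $H(LA_nt)$ is bounded away from zero, uniformly in $|t|=1$. It follows that $|A_nt|\ge cn^{-1/2}$. Thus $\|D_h^2\sqrt f\|\le B/n$ whenever $|h|\le cn^{-1/2}$. Fatou's lemma on the Fourier side now gives $\sqrt f\in W^2$.

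So $\sqrt f\notin W^2$ implies $n\omega_n^2\to\infty$. In this case fix $B$, and choose $L$ with $B\le L\omega_n<2B$. Then $LA_n\to0$, and (2) gives
$$\|D^2_{2^jt}r\|\le\beta_n2^jn^{-1/2}\quad(j<k),\qquad\text{with }\beta_n\to0.$$
Taking the geometric mean of this bound and the one in (8), the sum in (8) is at most $C(\beta_n\omega_nL/n)^{1/2}=o(n^{-1/2})$. Since
$$e_{Lt}=(D_{Lt}r-LD_tr)+L(e_t-e_0)+e_0,$$
we obtain $\|e_{Lt}\|=o(Ln^{-1/2})$. Now use $0\le r_{Lt}=\rho+Lt^Tu+e_{Lt}$, with $t$ ranging over the coordinate vectors and their negatives. This shows that $|u|\le d\rho/L+z$ for some function $z$ with $\|z\|=o(n^{-1/2})$. Therefore
$$n|K_n|\le ndL^{-1}\|u\|^2+n\|z\|\,\big\||u|^2/\rho\big\|\le C\omega_n/B+o(\omega_n).$$
As $B$ is arbitrary, $nK_n=o(\omega_n)$.

If $\sqrt f\in W^2$, then $\kappa_n\le C|A_n|^2=O(1/n)$. Whenever $I$ is finite, Lemma 3 and $H(h)^2\sim h^TIh/4$ give
$$n\Sigma_n\to I^{-1}.\tag{9}$$
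In the original coordinates, put $\rho_n=\sqrt f*N(0,\Sigma_n)$, so that $K_n=-\int(A_n\nabla\rho_n)^{\otimes3}/\rho_n\,dx$. We have $\nabla\rho_n\to\nabla\sqrt f$ in $L^2$, and the limit vanishes almost everywhere on $\{f=0\}$. By Lemma 1 and (9), $(\nabla\rho_n)^{\otimes2}/\rho_n$ is bounded in $L^2$. On $\{f>0\}$ it converges locally in measure, and hence weakly in $L^2$, to $(\nabla\sqrt f)^{\otimes2}/\sqrt f$. Pairing the strong limit with the weak one shows that $S$ is finite and $n^{3/2}K_n\to S/8$. ∎

Let $q_n$ be the density of $N(0,(n-1)\mathrm{Id})$. Like $p_n$, it has $J=\mathrm{Id}/n$. It also has $K=0$ and $\kappa=O(1/n)=O(\kappa_n)$.

**Definition 2.** A *hybrid sample* consists of $n-2$, $n-1$ or $n$ independent observations of a common location, each having error density $p_n$ or $q_n$. Its *centered posterior* is the posterior under the flat prior, translated to have mean zero.

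**Lemma 5.** *Under* (C1) *and* (C2), *for every $j\ge1$ the centered posterior $\Pi$ satisfies $E\,\eta(\Pi)^j\to0$, uniformly over hybrid samples.*

**Proof.** The argument follows the approach of Ibragimov and Has'minskii (1981). Take any sequence of hybrid samples, and let $P_t$ be the joint law at location $t$.

We first bound the Hellinger affinity $\alpha_n(t)=\int(dP_0\,dP_t)^{1/2}$. By (C1), there is $h_0>0$ such that $H(2h)^2\ge2H(h)^2$ for $|h|\le h_0$. Repeated doubling and Lemma 3 give
$$nH(A_nt)^2\le C|t|\quad(|t|\le1),\qquad nH(A_nt)^2\ge c|t|\quad(|t|\ge1,\ |A_nt|\le h_0).$$
As $H^2\le2$, the second inequality implies $A_n^{-1}=O(n)$. The estimator in (C2) separates $0$ from $h$ with error probabilities $O(|h|^{-2})$, so the affinity $1-H(h)^2/2$ decays at least as fast as a power of $|h|$. Hence, for some $c>0$,
$$1-H(h)^2/2\le e^{-c}\langle h\rangle^{-c}\qquad(|h|\ge h_0).$$
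At least $n/3$ observations are of a single type, and the normal type has an explicit affinity. Combining these bounds, for each $j$ and all large $n$,
$$\alpha_n(t)\le C_j\langle t\rangle^{-j}\quad\text{for all }t,\qquad\|P_t-P_0\|_{TV}\le C|t|^{1/2}\quad\text{for }|t|\le1.\tag{10}$$

Next we bound the moments of the posterior. For $z\in\mathbb Z^d$, let $\bar p_z$ be the joint density averaged over locations in $z+[0,1)^d$. Suppose the true location is uniform on $[0,1)^d$. The expected posterior mass of the cube at $z\ne0$ is then
$$\int\frac{\bar p_0\,\bar p_z}{\sum_{z'}\bar p_{z'}}\le\int\min(\bar p_0,\bar p_z).$$
Replace both averages by averages over grids of mesh $1/l$. By (10), the last integral is at most $Cl^{-1/2}+C_jl^d\langle z\rangle^{-j}$. Taking $l$ to be a large power of $\langle z\rangle$, and then $j$ large, gives any desired polynomial decay. By equivariance, each absolute posterior moment about the true location has bounded expectation for large $n$.

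Finally, let the true location be zero. For either type of observation,
$$n\|r_t-r_0-t^Tu\|^2\to0,\qquad4nU\to\mathrm{Id},\qquad\int ur_0\,dx=\int ue_0\,dx=O(\kappa_n^2).$$
For $c>0$, we have $\rho\le|u|/c+|e_0|$ on the set $\{|u|>cr_0\}$. Lemma 1 then gives the Lindeberg condition
$$n\int_{|u|>cr_0}|u|^2dx\le n\big(\|u\|/c+\|e_0\|\big)\big\||u|^2/\rho\big\|\to0.$$
Let $Z_n$ be the centered sum of $2u/r_0$ over the observations, and let $\zeta_i$ be the value of $r_t/r_0-1$ at the $i$th observation. Note that $E\zeta_i=-\|r_t-r_0\|^2/2$. The preceding facts give $Z_n\xrightarrow{d}N(0,\mathrm{Id})$ and
$$\sum_i\zeta_i=\tfrac12t^TZ_n-\tfrac18|t|^2+o_p(1),\qquad\sum_i\zeta_i^2=\tfrac14|t|^2+o_p(1),\qquad\max_i|\zeta_i|=o_p(1).$$
So the likelihood ratio $L_t=\prod_i(1+\zeta_i)^2$ equals $\exp(t^TZ_n-|t|^2/2)+o_p(1)$.

The variables $L_t$ are uniformly integrable, since their means are at most one and their limit has mean one. The approximation therefore holds in $L^1$ on each event $\{|Z_n|\le B\}$, and it can be integrated over bounded sets of $t$. With the moment bounds, this shows that the posterior is within $o_p(1)$ of $N(Z_n,\mathrm{Id})$ in total variation and has mean $Z_n+o_p(1)$. Thus $\|\Pi-\phi\|_{TV}=o_p(1)$. The lemma follows from the moment bounds and the inequality
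$$\eta^2\le C\|\Pi-\phi\|_{TV}\int\langle t\rangle^{20}\,d(\Pi+\phi).\qquad∎$$

**Proof of Theorem 1.** Consider a sample with Pitman estimator $\theta^*$ and centered posterior $\Pi$. Conditionally on the differences between the observations, $\theta-\theta^*$ has law $\Pi$. If a further observation $X$ is added, then $X-\theta^*$ has conditional density $M$, and the new posterior is a translate of $\Pi_{X-\theta^*}$. For a translation invariant functional $F$, its expected value at the new posterior is therefore $E\bar F(\Pi)$. Also, the covariance of the Pitman estimator is the expected posterior covariance.

Let $\Pi_k$ be the centered posterior of a hybrid sample of size $n-1$ having $k$ errors of type $p_n$. The samples for $k$ and $k+1$ can be formed by adding one observation to a common sample of size $n-2$. Apply Lemma 2(a) to both additions and subtract. The two matrices $U$ differ by $O(\kappa_n^2)$. By Lemma 5, uniformly in $k$,
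$$E(v\otimes\mu)(\Pi_{k+1})-E(v\otimes\mu)(\Pi_k)=4\,\mathrm{Id}\otimes K_n+o(|K_n|)+O(\kappa_n^2).$$
The law $\Pi_0$ is normal, and $nK_n=O(\omega_n)$. Hence, uniformly in $k$,
$$E(v\otimes\mu)(\Pi_k)=4k\,\mathrm{Id}\otimes K_n+o(\omega_n).\tag{11}$$

Let $V^{(k)}$ be the Pitman covariance for a hybrid sample of size $n$ having $k$ errors of type $p_n$. Then
$$V^{(0)}=(1-1/n)\,\mathrm{Id},\qquad V^{(n)}=A_n^{-1}V_nA_n^{-1}.$$
Apply Lemma 2(b) with prior $\Pi_k$, once to $p_n$ and once to $q_n$. The terms $vJv$ cancel exactly, because of (1). By Lemma 5 and (11), uniformly in $k$,
$$\begin{aligned}b^T(V^{(k+1)}-V^{(k)})b&=-4E\big[b^Tv(\Pi_k)K_n\mu(\Pi_k)^Tb\big]+o(\kappa_n^2)\\&=-16k\,b^TK_nK_n^Tb+o(\omega_n^2/n).\end{aligned}$$
Summing over $k=0,\ldots,n-1$ gives
$$A_n^{-1}V_nA_n^{-1}=(1-1/n)\,\mathrm{Id}-8n^2K_nK_n^T+o(\omega_n^2).$$
Both parts of the theorem now follow from Lemmas 3 and 4. ∎

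## 5. Densities with Finite Fisher Information

When $I$ is finite, there is no need to solve (1). Choose coordinates in which $I=\mathrm{Id}$, and put
$$\Lambda_n=\mathrm{Id}-I_{\mathrm{Id}/n},\qquad\lambda_n=\operatorname{tr}\Lambda_n.$$
This is the information lost by smoothing $f$ at one standard error.

**Theorem 2.** *Suppose $I=\mathrm{Id}$ and* (C2) *holds. With constants depending only on $d$,*
$$\lambda_n\asymp\int|\xi|^2\min(1,|\xi|^2/n)\,\big|\widehat{\sqrt f}(\xi)\big|^2d\xi.\tag{12}$$
*If $\sqrt f\notin W^2$, then $n\lambda_n\to\infty$ and*
$$nV_n=\mathrm{Id}+\Lambda_n+o(\lambda_n).$$
*If $\sqrt f\in W^2$, then $\lambda_n=O(1/n)$ and*
$$nV_n=\mathrm{Id}+\Lambda_n-n^{-1}(\mathrm{Id}+SS^T/8)+o(1/n).$$

In the terminology of Hodges and Lehmann (1970), the minimax estimator therefore has bounded deficiency relative to the Cramér–Rao bound if and only if $\sqrt f\in W^2$.

**Proof.** Apply Section 3 to the density of $n^{1/2}\varepsilon_1$, with prior $\phi$. Put $w_t=\nabla_tr_t$ and
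$$Q=\iint|w_t-u|^2\phi(dt)\,dx=\|\nabla r\|^2-\operatorname{tr}U=\int|\xi|^2(1-e^{-|\xi|^2})|\hat r|^2d\xi.$$
Assertion (12) says that $\lambda_n/n\asymp Q$. By Lemma 2(b) and (3), $\lambda_n/n=4Q+O(\kappa^2)\le CQ$.

For the reverse inequality, write the posterior mean as $m=-\nabla\log M=2M^{-1}\int r_tw_t\,d\phi$, and put
$$Y=\int|w_t-mr_t/2|^2d\phi=\int|w_t|^2d\phi-M|m|^2/4.$$
Then $4\int Y\,dx=\lambda_n/n$. The variance of $r_t$ under $\phi$ is at most $M$. By the Gaussian Poincaré inequality, it is also at most $Y+M|m|^2/4$. Use the first bound where $|m|>1$ and the second elsewhere. This gives
$$Q\le\int\big(2Y+\tfrac12|m|^2\,\mathrm{Var}_\phi\,r_t\big)dx\le C\int(Y+M|m|^4)\,dx.\tag{13}$$

The Jacobian of $m$ is $\mathrm{Id}$ minus the posterior covariance. For a unit vector $b$, let $c$ be the posterior variance of $b^Tt$. Gaussian integration by parts and Cauchy–Schwarz give
$$M|c-1|=2\Big|\int b^T(t-m)\,r_t\;b^T(w_t-mr_t/2)\,d\phi\Big|\le2(McY)^{1/2}.$$
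So $M(1-c)^2\le4Y$ whenever $c\le1$. Thus the positive part $z$ of the largest eigenvalue of $\nabla m$ satisfies $Mz^2\le4Y$. We may integrate by parts in $x$, since conditional moments of a normal vector have moments of all orders. We obtain
$$\int M|m|^4dx=\int M\operatorname{div}(|m|^2m)\,dx\le(d+2)\int M|m|^2z\,dx.$$
Cauchy–Schwarz gives $\int M|m|^4dx\le4(d+2)^2\int Y\,dx$. With (13), this proves (12).

By (12), $\lambda_n\to0$. Also $n\lambda_n$ is bounded if $\sqrt f\in W^2$, and tends to infinity otherwise. By (3), (9) and (12), $\omega_n^2=O(\lambda_n)$. Apply (7) to $p_n$ with $v=(n\Sigma_n)^{-1}\to\mathrm{Id}$. This gives $I_{\mathrm{Id}/n}=(n\Sigma_n)^{-1}+o(\omega_n^2)$, and so $n\Sigma_n=\mathrm{Id}+\Lambda_n+o(\lambda_n)$. Theorem 1 completes the proof. ∎

## 6. An MSLE Attaining the Second-Order Risk

Following Daniels (1960), we smooth the likelihood itself. Let $\hat\theta_n$ maximize
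$$\theta\mapsto\int\exp\{-|\theta-y|^2/(2h_n^2)\}\prod_{i=1}^nf(X_i-y)\,dy,$$
with ties broken lexicographically. A wide kernel brings the maximizer very close to the posterior mean, so the estimator inherits the expansions above.

**Theorem 3.** *Suppose* (C1) *and* (C2) *hold and $n^{1/4}h_n\to\infty$. The mean squared error matrix $\hat V_n$ of $\hat\theta_n$ satisfies*
$$\Sigma_n^{-1/2}(\hat V_n-V_n)\Sigma_n^{-1/2}=o(1/n).$$
*Hence Theorems 1 and 2 hold with $\hat V_n$ in place of $V_n$.*

**Proof.** Let $\Pi$ be the centered posterior of the rescaled sample. Put $B=A_n/h_n$, so that $|B|^4=o(1/n)$. The vector $m=A_n^{-1}(\hat\theta_n-\theta_n^*)$ maximizes
$$G(m)=\int e^{-|B(t-m)|^2/2}\,\Pi(dt).$$
By Chebyshev's inequality, some unit ball has $\Pi$-mass at least $c(1+\eta)^{-d}$. So the maximum is at least $c'(1+\eta)^{-d}$. The gradient vanishes at $m$ and $\Pi$ is centered, which gives
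$$G(m)\,m=\int t\,e^{-|B(t-m)|^2/2}\,d\Pi=\int t\,\big(e^{-|B(t-m)|^2/2}-1\big)\,d\Pi.$$
The first equality shows that $|m|\le C(1+\eta)^C$. The second then improves this to $|m|\le C|B|^2(1+\eta)^{C'}$. By Lemma 5, $E|m|^2=o(1/n)$. Finally, $m$ depends only on the differences between the observations, so it is uncorrelated with $\theta_n^*-\theta$. ∎

## 7. An Example: Densities with a Cusp

Consider the family used by Daniels (1960) and Ionides (2005),
$$f(x)=\frac{\alpha}{2\Gamma(1/\alpha)}\,e^{-|x|^\alpha},\qquad\psi(x)=-\frac{f'(x)}{f(x)}=\alpha\,\mathrm{sign}(x)|x|^{\alpha-1}.$$
Condition (C2) holds because the variance is finite.

First let $1/2<\alpha<3/2$. Then $I=\alpha^2\Gamma(2-1/\alpha)/\Gamma(1/\alpha)$. The information lost by smoothing is the expected conditional variance of the score, so
$$I-I_{\sigma^2}=\sigma^{2\alpha-1}\int\min_c\int\{\psi(x-t)-c\}^2f(\sigma(x-t))\,\phi(dt)\,dx.$$
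Since $f\le f(0)$, dominated convergence and Plancherel's theorem show that the integral tends, as $\sigma\to0$, to
$$f(0)\int\mathrm{Var}_\phi\,\psi(x-t)\,dx=f(0)\int|\hat\psi(\xi)|^2(1-e^{-\xi^2})\,d\xi.$$
Here $|\hat\psi(\xi)|^2=(2/\pi)\Gamma(\alpha+1)^2\sin^2(\pi\alpha/2)|\xi|^{-2\alpha}$. The limit is therefore
$$C_\alpha=\frac{2\alpha\,\Gamma(\alpha+1)^2\,\Gamma(3/2-\alpha)\sin^2(\pi\alpha/2)}{\pi(2\alpha-1)\Gamma(1/\alpha)},$$
and Theorem 2 gives
$$nIV_n=1+\frac{C_\alpha}{I}(nI)^{1/2-\alpha}\{1+o(1)\}.$$

For the double exponential density, the second-order term is $2/(\pi n)^{1/2}$. For $\alpha=0.6$ it is approximately $1.10\,n^{-1/10}$, so even the minimax risk approaches the Cramér–Rao bound very slowly. Replacing $I_\Sigma$ by $I_{c\Sigma}$ in (1) would multiply the second-order term by $c^{\alpha-1/2}$. Thus $c=1$ is the only correct amount of smoothing in (1).

Now let $\alpha=1/2$. The information is infinite, so $H(h)/|h|\to\infty$. The function $D_h^2\sqrt f$ is $O(|h|^{1/2})$ for $|x|\le4|h|$ and $O(h^2|x|^{-3/2})$ elsewhere. Hence $\|D_h^2\sqrt f\|=O(|h|)$. So (C1) holds, and $\omega_n^2=O(n\Sigma_n)=O(1/I_{\Sigma_n})$.

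With $w=f(\sigma(x-t))/f(\sigma x)$, we have
$$I_{\sigma^2}=\int f(\sigma x)\,\frac{\{\int\psi(x-t)\,w\,\phi(dt)\}^2}{\int w\,\phi(dt)}\,dx,\qquad|\log w|\le\sigma^{1/2}\min\big(|t|^{1/2},|t||x|^{-1/2}\big).$$
Uniformly in $\sigma\le1$, the ratio is bounded and equals $\psi(x)^2+O(|x|^{-3/2})$ for $|x|\ge1$. It tends to $(\psi*\phi)(x)^2$ as $\sigma\to0$. Writing $\gamma$ for Euler's constant, dominated convergence gives
$$I_{\sigma^2}=\tfrac18\{\log(1/\sigma)-2\gamma\}+\tfrac14b+o(1),\qquad b=\int\{(\psi*\phi)^2-\psi^2\,1_{|x|>1}\}\,dx.$$

To evaluate $b$, let $\psi_R(x)=\psi(x)e^{-|x|/R}$. As $R\to\infty$,
$$\|\psi_R*\phi\|^2=b+\tfrac12\{\log(R/2)-\gamma\}+o(1).$$
On the other hand, $|\hat\psi_R|^2=(z^{-1}-R^{-1}z^{-2})/4$ with $z=(\xi^2+R^{-2})^{1/2}$. So the same squared norm is $\frac12\{\log(2R)-\gamma/2-\pi/2\}+o(1)$. Hence $b=\log2+(\gamma-\pi)/4$, and
$$16I_{\sigma^2}=\log(16/\sigma^2)-\pi-3\gamma+o(1).$$
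Equation (1) now gives $16/\Sigma_n\sim n\log n$, and Theorem 1(a) gives $(nV_n)^{-1}=I_{\Sigma_n}+o(1)$. The minimax risk is therefore
$$V_n=\frac{16}{n\{\log n+\log\log n-\pi-3\gamma+o(1)\}}.$$

## 8. Discussion

Maximum smoothed likelihood was motivated by the view that small-scale features of a likelihood should be discounted. For LAN location families with finite risk, Theorem 1 shows that a precise form of this discount applies to every estimator. It is a normal blur with the covariance of the estimation error. The classical second-order corrections of order $1/n$ are the whole story only when $\sqrt f\in W^2$.

The results are asymptotic for a fixed, known density, and we have given no rate for the little-$o$ remainders. We have not determined the second-order risk of maximum likelihood, nor the smallest bandwidth for which Theorem 3 holds. Translation invariance is used in Lemma 1 and in reducing the minimax problem to a flat prior. It remains open whether a version of (1), with the smoothing performed in the parameter, holds for general LAN families.
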